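\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Reconstruction from covariograms: a short proof]{A short proof of strong consistency for reconstruction of convex bodies from covariograms and Fourier moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52A20, 42B10; secondary: 52A27, 62G20}
\keywords{Convex body, covariogram, least squares, phase retrieval, strong consistency}

\begin{abstract}
Bianchi, Gardner, and Kiderlen proved that if a convex body in $\R^n$ is determined by its covariogram, then their least squares algorithm recovers it, almost surely, from noisy values of that function. We give a short proof, for the same algorithm and under weaker hypotheses. The output is compared with a polytope circumscribed about the unknown body, and the noise is controlled by a variance computation. Pairwise independent errors with bounded variances suffice, and the preliminary estimation of facet normals may be omitted. The corresponding theorems on phase retrieval follow with one additional lemma.
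\end{abstract}

\maketitle

\section{Introduction}

In the \emph{Phase Retrieval Problem} one knows the modulus of a Fourier transform and seeks the function behind it. When that function is the characteristic function $1_K$ of a convex body $K$ in $\R^n$, the data have a geometric meaning. Matheron's \emph{covariogram} \cite{M},
$$g_K(x)=V\bigl(K\cap(K+x)\bigr),\qquad x\in\R^n,$$
where $V$ is volume, equals $1_K*1_{-K}$, and therefore
\begin{equation}\label{FT}
\widehat{g_K}=\bigl|\widehat{1_K}\bigr|^2 .
\end{equation}
Bianchi, Gardner, and Kiderlen \cite{BGK} studied how to approximate $K$ from finitely many noisy observations, in three settings.

\smallskip
\noindent{\bf Problem 1.} The function observed is $g_K$.

\noindent{\bf Problem 2.} The function observed is $|\widehat{1_K}|^2$.

\noindent{\bf Problem 3.} The function observed is $|\widehat{1_K}|$.
\smallskip

Call $K$ \emph{determined} if the only convex bodies with covariogram $g_K$ are the translates of $K$ and $-K$. Averkov and Bianchi \cite{AB} established this property for all planar convex bodies. Bianchi established it for three-dimensional polytopes \cite{B09} and showed that it can fail when $n\ge4$ \cite{B05}. A recent preprint of Liu, Lu, Sun, and Yang \cite{LLSY} gives an affirmative answer for all convex bodies in $\R^3$. The survey \cite{Bsur} covers the earlier history. We use none of these results; as in \cite{BGK}, being determined is a hypothesis.

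The solution of Problem~1 in \cite{BGK} has two stages. The first produces a polytope $Q_k$ close to the Blaschke body or the difference body of the unknown body $K_0$. The second fits the data, by least squares, with a polytope $P_k$ built from the facet normals of $Q_k$. The main theorem, \cite[Theorem~4.10]{BGK}, asserts that if $K_0$ is determined, then almost surely the Hausdorff distance from $P_k$ to the nearer of $\pm K_0$ tends to zero. Our purpose is to prove it simply.

Two things must be shown: some competitor in the least squares problem is close to $K_0$, and the noise cannot favor a distant one. The proof in \cite{BGK}, the only one known to us, takes nine preparatory results. Its competitor comes from discretizing the surface area measure of $K_0$ over Voronoi cells, rebalancing the new measure with the help of a determinant estimate, and solving a Minkowski problem. Estimates in the Prohorov metric and radius bounds then give convergence. The noise is treated by bracketing the class of covariograms, which needs an inequality for inner parallel bodies, and by a strong law for triangular arrays.

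None of these steps is needed here. Our competitor is the polytope \emph{circumscribed} about $K_0$ with the available normals. The noise is tested against one polynomial at a time. Since there are $(2k+1)^n$ observations and $n\ge2$, the resulting variances are summable. This gives Theorem~\ref{main}, which contains \cite[Theorem~4.10]{BGK} and improves on it in three ways. Independent errors with bounded third absolute moments are replaced by pairwise independent errors with bounded variances. The polytope $Q_k$ may depend on the observations. Finally, $Q_k$ may simply approximate a ball, so that consistency requires no first stage at all.

The algorithms below are those of \cite{BGK}, and we retain from that paper the basic least squares inequality and the final passage to accumulation points. Proving consistency of least squares by compactness is a classical method; see Jennrich \cite{J}. Lemma~\ref{circ} is a variant, for varying sets of normals, of a result of Hug and Schneider \cite[Proposition~1]{HS}. Both its support condition and the integral in its proof appear in their work on Poisson hyperplanes; see also \cite[Lemma~1]{HS}. Least squares over polygons with normals fixed in advance was used by Kousholt and Schulte \cite{KS} for reconstruction from moments.

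We also give short treatments of the first-stage algorithms and of Problems~2 and~3. These recover the corresponding theorems of \cite{BGK}, with two exceptions, both concerning the first stage based on the difference body. Our error bound for it has an extra bandwidth term, and for Fourier data we impose an extra lower bound on the threshold. Examples in the Appendix show that neither addition can simply be deleted. The main theorem and its analogues for Problems~2 and~3 are unaffected.

\section{Guide to the paper}

Section~\ref{prelim} lists the textbook facts we use. \emph{The whole proof of the main theorem is in Section~\ref{LSQ}.} Sections~\ref{Bla} and~\ref{Dif} treat the two optional first stages, and Section~\ref{PR} treats phase retrieval. The Appendix contains the two examples. No result of \cite{BGK} is assumed. References to its statements follow the arXiv version.

\section{Notation and standard facts}\label{prelim}

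\subsection{Convex bodies}
Let $n\ge2$. We write $o$, $B^n$, and $S^{n-1}$ for the origin, unit ball, and unit sphere, $e_1,\dots,e_n$ for the standard basis, and $C=[-1/2,1/2]^n$. Convex bodies are compact and have interior points. Convergence of compact sets refers to the Hausdorff distance $\delta$. \emph{Throughout, $K_0\subset C$ is a convex body with centroid $o$.}

The support function of $K$ is $h_K(u)=\max_{x\in K}x\cdot u$. The surface area measure $S(K,\cdot)$ assigns to a Borel set $E\subset S^{n-1}$ the area of the set of boundary points of $K$ that have an outer normal in $E$. For a polytope it is concentrated on the outer facet normals.

The following facts are in \cite{S}; see in particular Sections~1.8, 4.2, and 5.1. A bounded sequence of nonempty compact convex sets has a convergent subsequence. If such sets satisfy $K_k\to K$, then $V(K_k\triangle K)\to0$. If in addition $K$ is a convex body, then the centroids converge and $S(K_k,\cdot)\to S(K,\cdot)$ weakly. The \emph{Blaschke body} $\nabla K$ is the $o$-symmetric body with surface area measure $\frac12S(K,\cdot)+\frac12S(-K,\cdot)$. The \emph{difference body} $DK=K+(-K)$ satisfies $S(DK,\cdot)\ge S(K,\cdot)$, because $S(K,\cdot)$ is one term in the expansion of $S(DK,\cdot)$ into nonnegative mixed area measures. Hence the inclusion
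\begin{equation}\label{supp}
\supp S(K_0,\cdot)\subset\supp S(Q,\cdot)
\end{equation}
holds for $Q=\nabla K_0$ and $Q=DK_0$. It holds trivially for $Q=B^n$.

\subsection{Covariograms}
For a compact convex set $K$, the function $g_K$ is continuous and even, vanishes outside $DK$, and is unchanged when $K$ is translated. Also $g_K(o)=V(K)$. The symmetric difference of $K\cap(K+x)$ and $L\cap(L+x)$ is covered by $K\triangle L$ and its translate by $x$, so
\begin{equation}\label{cont}
\|g_K-g_L\|_\infty\le2V(K\triangle L).
\end{equation}

\subsection{Moments and averages}
Let $p\in\{2,4\}$, and let $Y_i$ be independent random variables with $EY_i=0$ and $EY_i^p\le A$. Expanding the power gives
\begin{equation}\label{mom}
E\Bigl(\sum_ia_iY_i\Bigr)^p\le3A\Bigl(\sum_ia_i^2\Bigr)^{p/2}
\end{equation}
for real $a_i$. When $p=2$, pairwise independence is enough. For arbitrary random variables $Z_k$,
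\begin{equation}\label{BC}
\sum_kEZ_k^p<\infty\quad\Longrightarrow\quad Z_k\to0\ \text{ almost surely},
\end{equation}
since $\sum_kZ_k^p$ then has finite expectation.

Given nonempty finite subsets $X_k$ of a compact set $T\subset\R^n$, put
$$\langle f,g\rangle_k=\frac1{\#X_k}\sum_{x\in X_k}f(x)g(x),\qquad |f|_k=\langle f,f\rangle_k^{1/2}.$$
Unless stated otherwise, $T=2C$ and $X_k=2C\cap(1/k)\Z^n$. We call a sequence of functions $N_k:X_k\to\R$ \emph{negligible} if $\langle f_k,N_k\rangle_k\to0$ for every uniformly convergent sequence $(f_k)$ of continuous functions on $T$. This property passes to sums and to subsequences (fill the gaps in $(f_k)$ with its limit). By the Cauchy--Schwarz inequality, it holds whenever $|N_k|_k\to0$.

\section{The main theorem on reconstruction from covariograms}\label{LSQ}

\noindent{\bf Algorithm NoisyCovLSQ} (\cite[Section~4]{BGK})
\smallskip

{\it Input:} Observations $M_k(x)=g_{K_0}(x)+N_k(x)$, $x\in X_k$, and a convex polytope $Q_k$.

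{\it Task:} Estimate $K_0$ or $-K_0$.

{\it Action:} Let $U_k$ be the set of outer unit facet normals of $Q_k$. Among convex polytopes $P$ with centroid $o$ and all outer unit facet normals in $U_k$, choose one minimizing
$$|M_k-g_{P\cap C}|_k^2 .$$
Translate $P\cap C$ so that its centroid is $o$, and return the result $P_k$.
\smallskip

In \cite{BGK} the competitors $P$ are parametrized by their facet areas, which by Minkowski's theorem describes the same class. Whether degenerate competitors are admitted makes no difference below.

\begin{lem}\label{circ}
Suppose that $Q_k\to Q$, where $Q$ is a convex body satisfying \eqref{supp}. Then the sets
$$J_k=\{x\in\R^n:x\cdot u\le h_{K_0}(u)\text{ for all }u\in U_k\}$$
are bounded for large $k$ and converge to $K_0$.
\end{lem}

\begin{proof}
Each $J_k$ is convex and contains $K_0$. So if the lemma fails, there are $\ee>0$ and, for infinitely many $k$, points $x_k\in J_k$ at distance exactly $\ee$ from $K_0$. Along a subsequence, $x_k\to x\notin K_0$. Write $a^+=\max\{a,0\}$. Since $S(Q_k,\cdot)$ is concentrated on $U_k$, weak convergence of the measures and uniform convergence of the integrands give
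$$\int\bigl(x\cdot u-h_{K_0}(u)\bigr)^+dS(Q,u)=\lim\int\bigl(x_k\cdot u-h_{K_0}(u)\bigr)^+dS(Q_k,u)=0.$$
Thus the open set $G=\{u\in S^{n-1}:x\cdot u>h_{K_0}(u)\}$ misses $\supp S(Q,\cdot)$, and $S(K_0,G)=0$ by \eqref{supp}.

On the other hand, the points $y=(1-t)z+tx$, with $z\in\inte K_0$ and $0<t<1$, form an open set. It meets $\partial K_0$, and hence does so in a set of positive area. If $u$ is an outer unit normal to $K_0$ at such a point $y$, then $z\cdot u<h_{K_0}(u)=y\cdot u$, which forces $u\in G$. So $S(K_0,G)>0$, a contradiction.
\end{proof}

The next lemma is valid for any $T$ and $X_k$. The main theorem uses only the case $p=2$.

\begin{lem}\label{noise}
Let $p\in\{2,4\}$ and $\sum_k(\#X_k)^{-p/2}<\infty$. Suppose that for each $k$ the variables $N_k(x)$, $x\in X_k$, are independent (pairwise independence suffices if $p=2$), with mean zero and $EN_k(x)^p\le A$. Then $(N_k)$ is almost surely negligible.
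\end{lem}

\begin{proof}
By \eqref{mom}, for any polynomial $q$ the variables
$$\langle q,N_k\rangle_k\qquad\text{and}\qquad\bigl\langle1,|N_k|-E|N_k|\bigr\rangle_k$$
have $p$th moments $O((\#X_k)^{-p/2})$. By \eqref{BC}, almost surely they tend to zero for all the countably many $q$ with rational coefficients. Fix such an outcome, and let continuous functions $f_k$ converge uniformly on $T$ to $f$. We have
$$|\langle f_k,N_k\rangle_k|\le|\langle q,N_k\rangle_k|+\|f_k-q\|_\infty\langle1,|N_k|\rangle_k,$$
with the norm taken on $T$. The upper limit of the right side is at most $A^{1/p}\|f-q\|_\infty$, which the Weierstrass approximation theorem makes as small as we wish.
\end{proof}

The remaining step involves no probability.

\begin{lem}\label{det}
Suppose that $(M_k-g_{K_0})$ is negligible and that $Q_k$ converges to a convex body $Q$ satisfying \eqref{supp}. Then $(P_k)$ is bounded, and each of its accumulation points is a convex body with centroid $o$ and covariogram $g_{K_0}$. If $K_0$ is determined, then
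\begin{equation}\label{goal}
\min\{\delta(K_0,P_k),\delta(-K_0,P_k)\}\to0.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{circ}, the centroid of $J_k$ tends to $o$. For large $k$, the translate $J_k'$ of $J_k$ with centroid $o$ is therefore a competitor, and $J_k'\to K_0$. As $K_0\subset C$, we have $(J_k'\cap C)\triangle K_0\subset J_k'\triangle K_0$. By \eqref{cont}, the functions $r_k=g_{J_k'\cap C}-g_{K_0}$ tend uniformly to zero.

Each $P_k$ contains $o$ and is a translate of a subset of $C$, so $P_k\subset DP_k\subset2C$. Let $P_k\to L$ along a subsequence. By \eqref{cont}, $f_k=g_{P_k}-g_{K_0}$ converges uniformly along it to $f=g_L-g_{K_0}$, and all these functions vanish outside $2C$. With $N_k=M_k-g_{K_0}$, minimality gives $|f_k-N_k|_k^2\le|r_k-N_k|_k^2$, that is,
\begin{equation}\label{basic}
|f_k|_k^2\le|r_k|_k^2+2\langle f_k-r_k,N_k\rangle_k .
\end{equation}
The right side tends to zero. The left side tends to $2^{-n}\int_{2C}f^2$, by convergence of Riemann sums. Hence $g_L=g_{K_0}$. In particular $V(L)=V(K_0)>0$, so $L$ is a convex body, and its centroid is $o$.

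If $K_0$ is determined, the bounded sequence $(P_k)$ can therefore accumulate only at $\pm K_0$, which is \eqref{goal}.
\end{proof}

\begin{thm}\label{main}
In Algorithm NoisyCovLSQ, let the errors $N_k(x)$ have mean zero and uniformly bounded variances, and be pairwise independent for each fixed $k$. Suppose that, almost surely, $Q_k$ converges to $\nabla K_0$, to $DK_0$, or to any other convex body satisfying \eqref{supp}. Then, almost surely, $(P_k)$ is bounded and all its accumulation points have covariogram $g_{K_0}$. If $K_0$ is determined, then \eqref{goal} holds almost surely.
\end{thm}

\begin{proof}
Since $\sum_k(2k+1)^{-n}<\infty$, Lemma~\ref{noise} applies with $p=2$. The hypotheses of Lemma~\ref{det} thus hold for almost every outcome.
\end{proof}

\begin{rem}\label{ball}
Any fixed sequence of polytopes $Q_k\to B^n$ is allowed, so Theorem~\ref{main} solves Problem~1 by itself. Nor must the minimum be attained: coming within $o(1)$ of the infimum only adds $o(1)$ to the right side of \eqref{basic}. The exceptional null set does not depend on which minimizers are chosen.
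\end{rem}

\section{A first stage using the Blaschke body}\label{Bla}

The brightness $b_K(u)$ is the $(n-1)$-dimensional volume of the projection $K|u^\perp$. We need the following classical facts; see \cite{G,S}. Brightness is continuous in the compact convex set $K$. It is the support function of an $o$-symmetric set, so it has Lipschitz constant at most $\|b_K\|_\infty$ on $S^{n-1}$. For convex bodies,
\begin{equation}\label{cauchy}
2b_K(u)=\int|u\cdot v|\,dS(K,v),\qquad nV(K)=\int h_K(v)\,dS(K,v),
\end{equation}
and $V(K)^{n-1}\le\prod_jb_K(e_j)$ by the Loomis--Whitney inequality \cite{LW}. By Aleksandrov's projection theorem, $\nabla K$ is the unique $o$-symmetric convex body with brightness function $b_K$.

Let $\ell_u(y)$ be the length of $K_0\cap(y+\R u)$. Fubini's theorem gives Matheron's formula
\begin{equation}\label{quot}
\frac{g_{K_0}(o)-g_{K_0}(tu)}t=\int_{K_0|u^\perp}\min\{1,\ell_u(y)/t\}\,dy,\qquad t>0.
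\end{equation}
As $t\downarrow0$ this increases to $b_{K_0}(u)$, uniformly on $S^{n-1}$ by Dini's theorem.

In this section $T=S^{n-1}$ and $X_k=\{u_1,\dots,u_k\}$, where the $u_i$ are mutually nonparallel and
\begin{equation}\label{spread}
\liminf_{k\to\infty}\#(X_k\cap G)/k>0
\end{equation}
for every nonempty open $G=-G\subset S^{n-1}$. This follows from the assumption in \cite{BGK} that $(u_1,-u_1,u_2,-u_2,\dots)$ is evenly spread.

\medskip
\noindent{\bf Algorithm NoisyCovBlaschke} (\cite[Section~5]{BGK})
\smallskip

{\it Input:} For each $i\le k$, two samples of size $k^2$, consisting of observations of $g_{K_0}(o)$ and of $g_{K_0}(u_i/k)$.

{\it Task:} Estimate $\nabla K_0$.

{\it Action:} 1. Subtract the second sample mean from the first, and multiply by $k$ to obtain $y_k(u_i)$.

2. Return an $o$-symmetric convex polytope $Q_k$ such that $|y_k-b_{Q_k}|_k\le|y_k-b_L|_k$ for all $o$-symmetric convex bodies $L$. (Algorithm NoisyBrightLSQ of \cite{GKM} performs this step.)

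\begin{lem}\label{bright}
If Step~2 is applied to functions $y_k$ for which $(y_k-b_{K_0})$ is negligible, then $Q_k\to\nabla K_0$.
\end{lem}

\begin{proof}
Put $N_k=y_k-b_{K_0}$, $t_k=1+\|b_{Q_k}-b_{K_0}\|_\infty$, and $f_k=(b_{Q_k}-b_{K_0})/t_k$. Comparison with $L=\nabla K_0$ yields
$$|f_k|_k^2\le(2/t_k)\langle f_k,N_k\rangle_k .$$
The $f_k$ are even, bounded by $1$, and Lipschitz with constant $1+2\|b_{K_0}\|_\infty$. If a subsequence converges uniformly to $f$, then $|f|_k\to0$ along it, so $f=0$ by \eqref{spread}. The Arzel\`a--Ascoli theorem now gives $1-1/t_k=\|f_k\|_\infty\to0$. Thus $b_{Q_k}\to b_{K_0}$ uniformly.

For large $k$, the functions $b_{Q_k}$ therefore lie between two positive constants. So $Q_k$ has interior points, and $V(Q_k)$ is bounded by the Loomis--Whitney inequality. If $o\ne x\in Q_k$, then $|x\cdot v|\le h_{Q_k}(v)$ by symmetry, and \eqref{cauchy} gives $2|x|\,b_{Q_k}(x/|x|)\le nV(Q_k)$. Hence $(Q_k)$ is bounded. Every accumulation point is $o$-symmetric with brightness function $b_{K_0}>0$, so it is a convex body and equals $\nabla K_0$.
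\end{proof}

The following contains \cite[Theorem~5.4]{BGK}, where sixth moments are assumed.

\begin{thm}
In Algorithm NoisyCovBlaschke, let the errors be independent for each $k$, with mean zero and uniformly bounded fourth moments. Then $Q_k\to\nabla K_0$ almost surely.
\end{thm}

\begin{proof}
By \eqref{quot}, $|Ey_k-b_{K_0}|_k\to0$. Each $y_k(u_i)-Ey_k(u_i)$ is a sum of $2k^2$ errors with coefficients $\pm1/k$. These sums are independent for fixed $k$, and have uniformly bounded fourth moments by \eqref{mom}. Apply Lemma~\ref{noise} with $p=4$, and then Lemma~\ref{bright}.
\end{proof}

\section{A first stage using the difference body}\label{Dif}

We return to the cubic grid $X_k$. Fix a bounded probability density $\varphi$ that vanishes outside $C$, and positive numbers $\ee_k\to0$ and $\delta_k\to0$. Define a smoothing operator by
$$\Phi_kf(x)=\sum_{y\in X_k}w_k(x,y)f(y),\qquad w_k(x,y)=\ee_k^{-n}\int_{y+C/k}\varphi\Bigl(\frac{x-z}{\ee_k}\Bigr)dz .$$
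The weights are at most $\|\varphi\|_\infty(k\ee_k)^{-n}$ and vanish unless $y\in x+(\ee_k+1/k)C$. Their sum over all $y\in(1/k)\Z^n$ is $1$.

\medskip
\noindent{\bf Algorithm NoisyCovDiff($\varphi$)} (\cite[Section~6]{BGK})
\smallskip

{\it Input:} Observations $M_k(x)=g_{K_0}(x)+N_k(x)$, $x\in X_k$.

{\it Task:} Estimate $DK_0$.

{\it Action:} Form $S_k=\{x\in X_k:\Phi_kM_k(x)\ge\delta_k\}$ and return $Q_k=\frac12D(\conv S_k)$.

\begin{lem}\label{thresh}
If $\max_{X_k}|\Phi_kN_k|<\delta_k$ for large $k$, then
\begin{equation}\label{rate}
\delta(Q_k,DK_0)\le\sqrt n\,\bigl(2\delta_k/V(K_0)\bigr)^{1/n}+O(\ee_k+1/k).
\end{equation}
\end{lem}

\begin{proof}
Let $k$ be large. Since $g_{K_0}$ vanishes outside $2C$, the number $\Phi_kg_{K_0}(x)$ is an average of values of $g_{K_0}$ on $x+(\ee_k+1/k)C$. It is positive for $x\in S_k$, so $S_k\subset DK_0+(\ee_k+1/k)C$.

For the other direction, put $t=(2\delta_k/V(K_0))^{1/n}$. If $z=(1-t)(a-b)$ with $a,b\in K_0$, then $K_0\cap(K_0+z)$ contains $(1-t)a+tK_0$. Thus $g_{K_0}\ge2\delta_k$ on $(1-t)DK_0$. Fix $\rho>0$ with $\rho C\subset DK_0$, and put $s=(\ee_k+2/k)/\rho$. Given $v\in DK_0$, let $x$ be a point of $X_k$ nearest to $(1-t-s)v$. Then
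$$x+(\ee_k+1/k)C\subset(1-t-s)v+s\rho C\subset(1-t)DK_0,$$
so $x\in S_k$. Moreover, $|x-v|\le\sqrt n\,(t+s+1/k)$. This proves \eqref{rate} with $S_k$ in place of $Q_k$. Taking the convex hull and symmetrizing do not increase the distance to the $o$-symmetric convex set $DK_0$.
\end{proof}

\begin{thm}
In Algorithm NoisyCovDiff($\varphi$), let the errors be independent for each $k$, with mean zero and uniformly bounded fourth moments. If $\sum_k(\delta_k^4\ee_k^{2n}k^n)^{-1}<\infty$, then almost surely \eqref{rate} holds and $Q_k\to DK_0$.
\end{thm}

\begin{proof}
We have $\sum_yw_k(x,y)^2\le\|\varphi\|_\infty(k\ee_k)^{-n}$. Summing \eqref{mom} over $x\in X_k$ gives
$$E\max_{X_k}(\Phi_kN_k/\delta_k)^4=O\bigl(k^n(k\ee_k)^{-2n}\delta_k^{-4}\bigr).$$
Now use \eqref{BC} and Lemma~\ref{thresh}.
\end{proof}

The summability condition follows from the hypothesis $\liminf\delta_k^4\ee_k^{3n}k^{n-3/2}>0$ of \cite[Theorem~6.4]{BGK}.

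\section{Phase retrieval}\label{PR}

\subsection{The squared modulus}
Fix $0<\gamma<1$ and let $\Xi_k=k^{-\gamma}\{-k,\dots,k\}^n$. The observations are now
$$G_k(\xi)=|\widehat{1_{K_0}}(\xi)|^2+Y_k(\xi),\qquad\text{where }\ \widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx .$$
They are made at $o$ and at one point of each pair $\pm\xi$ in $\Xi_k$. The errors are independent for each $k$, with mean zero and uniformly bounded fourth moments. Extend $G_k$ evenly to $\Xi_k$ and set
\begin{equation}\label{Mk}
M_k(x)=(2\pi k^\gamma)^{-n}\sum_{\xi\in\Xi_k}G_k(\xi)\cos(\xi\cdot x).
\end{equation}
The algorithms of \cite[Section~8]{BGK} treat this function as an observed covariogram. Algorithms NoisyMod$^2$LSQ and NoisyMod$^2$Diff($\varphi$) pass its values on the cubic grid to the algorithms of Sections~\ref{LSQ} and~\ref{Dif}. Algorithm NoisyMod$^2$Blaschke takes a step size $h_k>0$ and applies Step~2 in Section~\ref{Bla} to
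$$y_k(u_i)=\bigl(M_k(o)-M_k(h_ku_i)\bigr)/h_k .$$

We bound the bias of \eqref{Mk} by the truncation argument familiar from the proof of L\'evy's continuity theorem \cite[Section~26]{Bi}.

\begin{lem}\label{four}
Let $W_k=M_k-EM_k$. Uniformly for $x\in2C$,
$$|EM_k(x)-g_{K_0}(x)|\le2nk^{\gamma-1}\qquad\text{and}\qquad EW_k(x)^4=O(k^{2n-4n\gamma}).$$
\end{lem}

\begin{proof}
On the cube $[-\pi k^\gamma,\pi k^\gamma]^n$, the function $g=g_{K_0}$ has Fourier coefficients $c_\xi=(2\pi k^\gamma)^{-n}\widehat g(\xi)$, $\xi\in k^{-\gamma}\Z^n$. They are nonnegative by \eqref{FT}, so Fej\'er's theorem at $o$ shows that they are summable. Hence $g(x)=\sum_\xi c_\xi\cos(\xi\cdot x)$ on that cube, and the bias is at most $\sum_{\xi\notin\Xi_k}c_\xi$.

Put $R=k^{1-\gamma}\ge1$. For $0\le t\le2/R$, \eqref{quot} and $K_0\subset C$ give
$$\sum_\xi c_\xi(1-\cos t\xi_j)=g(o)-g(te_j)\le t\,b_{K_0}(e_j)\le t .$$
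Average over $t\in[0,2/R]$. When $|\xi_j|>R$, the mean of $1-\cos t\xi_j$ is at least $1-R/(2|\xi_j|)\ge1/2$. Therefore $\sum_{|\xi_j|>R}c_\xi\le2/R$, and summation over $j$ proves the first bound.

The second follows from \eqref{mom}, since $W_k(x)$ combines at most $(2k+1)^n$ independent errors with coefficients of modulus at most $2(2\pi k^\gamma)^{-n}$.
\end{proof}

Parts (i) and (ii) below contain \cite[Theorems~8.1 and~8.3]{BGK}. Part (iii) is an amended form of \cite[Theorem~8.4]{BGK}.

\begin{thm}\label{sq}
{\rm(i)} If $1/2+1/(4n)<\gamma<1$ and $Q_k$ is as in Theorem~\ref{main}, then the conclusions of that theorem hold for Algorithm NoisyMod$\,^2$LSQ.

{\rm(ii)} Assume \eqref{spread}. Let $h_k/k^{\gamma-1+\ee}$ stay between two positive constants, where $0<\ee<1-\gamma$ and $2n-4n\gamma+4(1-\gamma-\ee)<-1$. Then the output of Algorithm NoisyMod$\,^2$Blaschke tends to $\nabla K_0$ almost surely.

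{\rm(iii)} If $\sum_kk^{3n-4n\gamma}\delta_k^{-4}<\infty$ and $k^{\gamma-1}=o(\delta_k)$, then the output of Algorithm NoisyMod$\,^2$Diff($\varphi$) almost surely satisfies \eqref{rate} and tends to $DK_0$.
\end{thm}

\begin{proof}
We use Lemma~\ref{four} and \eqref{BC} in each part.

(i) By Jensen's inequality, $E|W_k|_k^4\le\max_{x\in X_k}EW_k(x)^4$, which is summable because $2n-4n\gamma<-1$. The bias tends uniformly to zero. So $|M_k-g_{K_0}|_k\to0$ almost surely, and Lemma~\ref{det} applies.

(ii) In the same way, now averaging over $u_1,\dots,u_k$, we find that $E|y_k-Ey_k|_k^4=O(h_k^{-4}k^{2n-4n\gamma})$ is summable. Also $Ey_k$ differs by $O(k^{-\ee})$ from the quotient \eqref{quot} with $t=h_k\to0$. So $|y_k-b_{K_0}|_k\to0$ almost surely, and Lemma~\ref{bright} applies.

(iii) Here $E\max_{X_k}(W_k/\delta_k)^4=O(k^{3n-4n\gamma}\delta_k^{-4})$, and the bias is $o(\delta_k)$. Thus $\max_{X_k}|M_k-g_{K_0}|=o(\delta_k)$ almost surely. As $\Phi_k$ does not increase the maximum norm, Lemma~\ref{thresh} applies.
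\end{proof}

\subsection{The modulus}
For Problem~3, the algorithms of \cite[Section~9]{BGK} observe $|\widehat{1_{K_0}}(\xi)|$ twice at each of the same frequencies, and use the product of the two observations as $G_k(\xi)$. All errors are again independent for each $k$, with mean zero and uniformly bounded fourth moments.

\begin{thm}\label{mod}
Theorem~\ref{sq} remains true for these data.
\end{thm}

\begin{proof}
Let $m=|\widehat{1_{K_0}}(\xi)|\le1$, and let $Y'$ and $Y''$ be the two errors at $\xi$. Then $G_k(\xi)-m^2=m(Y'+Y'')+Y'Y''$. These variables are independent as $\xi$ runs over the observed frequencies, and have mean zero. Their fourth moments are uniformly bounded, since $E(Y'Y'')^4=E(Y')^4\,E(Y'')^4$. So the data are a special case of those in Theorem~\ref{sq}.
\end{proof}

With $Q_k\to B^n$ as in Remark~\ref{ball}, part (i) of Theorems~\ref{sq} and~\ref{mod} solves Problems~2 and~3 without a first stage.

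\section{Appendix}

We show why our statements about the difference body differ from those in \cite{BGK}. In both examples there is no noise, and $n=2$, $K_0=\frac12C$, $\varphi=1_C$, and $\delta_k=k^{-1/10}$. Thus $DK_0=C$ and $g_{K_0}(x)=\tau(x_1)\tau(x_2)$, where $\tau(t)=(1/2-|t|)^+$.

\subsection{The bandwidth}
The bound stated in \cite[Theorem~6.4]{BGK} is $O(\delta_k^{1/n})$, with no term in $\ee_k$. Its hypotheses allow $\ee_k=1/\log(k+1)$. At a point $x\in X_k$ nearest to $(1/2+\ee_k/4,0)$, direct integration gives $\Phi_kg_{K_0}(x)=(1/64+o(1))\ee_k$. So for large $k$ we have $\pm x\in S_k$ and $\delta(Q_k,DK_0)\ge\ee_k/5$, which is not $O(\delta_k^{1/2})$.

\subsection{The threshold}
In \cite[Theorem~8.4]{BGK} the threshold is not required to dominate the truncation error, and one may take $\gamma=0.99$ and $\ee_k=1/k$. Then $\Phi_k$ is the identity on $X_k$, and $M_k(x)=m_k(x_1)m_k(x_2)$, where $m_k$ is a Fourier partial sum of $\tau$. Put $h=k^{-\gamma}$ and $R=k^{1-\gamma}$. Since $\widehat\tau(\xi)=(2-2\cos(\xi/2))/\xi^2$, for $1/2<t\le1$ we have
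$$\pi m_k(t)=F_k(t-1/2)-2F_k(t)+F_k(t+1/2),$$
where, uniformly for $1/20\le s\le2$,
\begin{align*}
F_k(s)=h\sum_{j>k}\frac{\cos(jhs)}{(jh)^2}&=\int_R^\infty\frac{\cos(s\xi)}{\xi^2}\,d\xi+O(h/R)\\
&=-\frac{\sin(Rs)}{sR^2}+o(R^{-2}).
\end{align*}
As $R\to\infty$ and $R/k\to0$, there are $t_k\in(1/k)\Z$ with $t_k\to3/5$ and $\sin(R(t_k-1/2))\to-1$. Then
$$\liminf\pi R^2m_k(t_k)\ge10-10/3-10/11>0 .$$
Since $m_k(0)\to1/2$ and $\delta_k=o(R^{-2})$, the points $\pm(t_k,0)$ eventually belong to $S_k$. Hence $Q_k$ does not converge to $DK_0$.

\end{document}
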